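# Degree-preserving fuzzy logics with an involution: maximal, saturated and ideal paraconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coniglio, Esteva, Gispert and Godo studied the ideal and the saturated paraconsistent extensions of the finite-valued degree-preserving Gödel logics with involution. We characterize both classes, among finitary logics, over every variety generated by bounded chains with an order-reversing involution and a common two-element subalgebra. When the order is defined by a $\{0,1\}$-valued term, we prove a unique decomposition theorem for maximally paraconsistent extensions. Infinite-valued Gödel logic with involution has exactly three of them, $\mathsf J_3$, $\mathsf J_4$ and $\mathsf J_3\times\mathsf J_4$, even if infinitary extensions are allowed. The last one has no deductive implication, which corrects the earlier classification. For infinite-valued Łukasiewicz logic we list all finitary saturated and ideal extensions; infinitely many of the ideal ones have no finite characteristic matrix. For product logic with involution there are continuum many finitary ideal extensions.

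## 1 Introduction

A body of information may contain a sentence together with its negation and still be worth reasoning from. A logic that allows this is called *paraconsistent*: the rule $\varphi,{\sim}\varphi\vdash\psi$ fails in it. Every sufficiently weak logic has this property, so one looks for paraconsistent logics that give up as little as possible.

This demand goes back to da Costa, and it has been made precise in three increasingly strong ways. A paraconsistent logic is *maximally paraconsistent* if it has no proper paraconsistent extension [2]. It is *saturated* if, in addition, it is contained in classical logic CPL and has an implication satisfying the deduction theorem [8]. It is *ideal* if it is also maximal with respect to CPL [1].

Fuzzy logics with an involutive negation supply many examples, because their degree-preserving companions [4] are usually paraconsistent [10]. Logics given by products of finite Łukasiewicz matrices were studied in [9], and ideal logics over finite Łukasiewicz chains were found in [7]. Coniglio, Esteva, Gispert and Godo [8] then considered $\mathrm G^\le_{n\sim}$, the degree-preserving $n$-valued Gödel logic with involution. Their main result [8, Theorem 1] states, for $n>4$, that the saturated extensions are $\mathsf J_4$ for even $n$, and $\mathsf J_3$, $\mathsf J_4$ and $\mathsf J_3\times\mathsf J_4$ for odd $n$, with only the product failing to be ideal. They also give partial results on saturation for finite-valued Łukasiewicz logics. The closest later work we know of is [12], which treats paraconsistent companions of Nilpotent Minimum logic and products of matrices over its finite chains. All these classifications concern locally finite varieties.

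In this paper we remove both finiteness and the choice of particular connectives. We work over any variety generated by bounded chains with an order-reversing involution and a common two-element subalgebra. Logics are finitary unless stated otherwise.

- Every saturated extension is the logic of a single chain. Three conditions on term functions determine which chains give saturated and ideal logics (Theorem 1).
- If the order is defined by a $\{0,1\}$-valued term, as it is in fuzzy logics with the Monteiro–Baaz operator $\Delta$, then the maximally paraconsistent extensions are products of chain matrices, with a unique canonical set of factors (Theorem 2).

For the main fuzzy logics we obtain the following numbers of extensions.

| Base logic | Maximally paraconsistent | Saturated | Ideal |
|---|---|---|---|
| Gödel with involution, $\mathrm G^\le_\sim$ | $3$ | $2$ | $2$ |
| Finite-valued Łukasiewicz, $\text{Ł}^\le_{n+1}$ | $\prod_{d\mid n}(1+s(d))-1$ | $\sum_{d\mid n}s(d)$ | $\sum_{q\mid n,\ q\text{ prime}}s(q)$ |
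| Łukasiewicz, $\text{Ł}^\le$ | $2^{\aleph_0}$ | $\aleph_0$, all listed | $\aleph_0$, all listed |
| Product with involution, $\Pi^\le_\sim$ | $2^{\aleph_0}$ | $2^{\aleph_0}$ | $2^{\aleph_0}$ |

Here $s(2)=1$; $s(d)=(\ell-1)/2$ if $d>1$ is odd with least prime factor $\ell$; and $s(d)=0$ otherwise.

The first row also corrects [8]. The logic $\mathsf J_3\times\mathsf J_4$ is maximally paraconsistent, as stated there. However, it has no deductive implication, so it does not meet the definition of saturation (Remark 2).

Section 2 fixes the setting. Sections 3 and 4 prove the two general theorems. Section 5 applies them to Gödel logics and finite-valued Łukasiewicz logics, Section 6 to infinite-valued Łukasiewicz logic, and Section 7 to product logic. We end with some conclusions.

## 2 Preliminaries

### 2.1 Degree-preserving logics with an involution

Fix a countable signature in which $\wedge,\vee,\sim$ and the constants $\bot,\top$ are primitive or definable. Let $Fm$ be the algebra of formulas, and $Fm_1$ the subalgebra of formulas in one variable $p$. We write
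$$\kappa(\varphi)=\varphi\wedge{\sim}\varphi .$$

**Definition 1.** A variety $\mathsf V$ is *involutive semilinear* if it is generated by algebras in which $\wedge,\vee,\bot,\top$ are the operations of a bounded chain with $0\neq1$, $\sim$ is an order-reversing involution, and $\{0,1\}$ forms a subalgebra $\mathbf 2$, the same for all of them. A *$\mathsf V$-chain* is a nontrivial totally ordered member of $\mathsf V$.

We say that $\mathsf V$ *has $\Delta$* if there is a term $\delta(x,y)$ whose value in every $\mathsf V$-chain is $1$ when $x\le y$ and $0$ otherwise.

From now on $\mathsf V$ is involutive semilinear. Equalities and inequalities between formulas are understood in $\mathsf V$, so they can be checked in chains.

A *logic* is a finitary structural consequence relation on $Fm$. The degree-preserving logic $\mathsf V^\le$ is given by
$$\gamma_1,\dots,\gamma_m\vdash\varphi\quad\text{iff}\quad\gamma_1\wedge\dots\wedge\gamma_m\le\varphi .$$
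An extension of $\mathsf V^\le$ is determined by its rules with one premise. It is paraconsistent iff $\kappa(p)\nvdash\bot$.

Our examples come from the varieties with the following generators.

- For $\mathrm G^\le_\sim$: the standard Gödel algebra with ${\sim}x=1-x$. For $\mathrm G^\le_{n\sim}$: its $n$-element subalgebra $\mathbf{GV}_{n\sim}$.
- For $\text{Ł}^\le$: the standard MV-algebra $[0,1]$, with $\sim$ the Łukasiewicz negation. For $\text{Ł}^\le_{n+1}$: its subalgebra $\text{ŁV}_{n+1}=\{0,1/n,\dots,1\}$.
- For $\Pi^\le_\sim$: the expansions of the standard product algebra by arbitrary order-reversing involutions [11].

In the Gödel and product cases we can take $\delta(x,y)=\neg{\sim}(x\to y)$, where $\neg x=x\to\bot$. For $\text{Ł}^\le_{n+1}$ we can take $\delta(x,y)=(x\to y)^n$.

### 2.2 Matrices

For a matrix $M=\langle\mathbf A,F\rangle$, we denote its finitary logic by $L(M)$ or $\vdash_M$. We call $M$ a *model* of $L$ if it validates all rules of $L$. Put $\mathrm{CPL}=L(\langle\mathbf 2,\{1\}\rangle)$.

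A *chain matrix* consists of a $\mathsf V$-chain and an upward closed set $F$ with $1\in F$ and $0\notin F$. Its logic lies between $\mathsf V^\le$ and CPL. An element $a$ is *contradictory* if $a,{\sim}a\in F$. The matrix is paraconsistent iff it has such an element. We write $\mathrm{Sat}(M)$ for the set of formulas that take a designated value under some evaluation. Thus $\gamma\in\mathrm{Sat}(M)$ iff $\gamma\nvdash_M\bot$.

We use three standard facts; see [14] for background.

**(F1)** A submatrix of $M$ is a model of $L(M)$. The logic $L(M)$ is unchanged by ultrapowers, and by surjective homomorphisms that preserve and reflect designation.

**(F2)** If $T$ is a theory of $L$, then $\langle Fm,T\rangle$ is a model of $L$. In particular, if $L\supseteq\mathsf V^\le$ is paraconsistent and
$$T_L=\{\varphi\in Fm_1:\kappa(p)\vdash_L\varphi\},$$
then $\langle Fm_1,T_L\rangle$ is a paraconsistent model of $L$. This does not require $L$ to be finitary.

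**(F3)** By Zorn's lemma, every paraconsistent logic has a maximally paraconsistent extension.

The next lemma adapts the usual proof of Jónsson's lemma (see [5]). A *prime filter* is a nonempty proper set of formulas that is upward closed under $\le$, is closed under $\wedge$, and has a complement closed under $\vee$.

**Lemma 1.** *Let $A$ be $Fm$ or $Fm_1$, and let $P$ be a prime filter of $A$. There are a chain matrix $\langle\mathbf C,F\rangle$ and a surjective homomorphism $e:A\to\mathbf C$ with $P=e^{-1}(F)$.*

*Proof.* For each $i=(\alpha,\beta)\in P\times(A\setminus P)$ we have $\alpha\not\le\beta$. Choose an evaluation $e_i$ in a $\mathsf V$-chain with $e_i(\alpha)>e_i(\beta)$.

The sets $J_{\alpha,\beta}=\{i:e_i(\alpha)>e_i(\beta)\}$, for $\alpha\in P$ and $\beta\notin P$, have the finite intersection property. Indeed, $\bigcap_jJ_{\alpha_j,\beta_j}$ contains the index $(\bigwedge_j\alpha_j,\bigvee_j\beta_j)$. Take an ultrafilter containing these sets, and let $e$ be the induced evaluation in the ultraproduct. Then $e(\alpha)>e(\beta)$ whenever $\alpha\in P$ and $\beta\notin P$. Put $C=e(A)$ and $F=e(P)$. ∎

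## 3 Saturated and ideal paraconsistent extensions

**Definition 2** (cf. [1, 8]). Let $L$ extend $\mathsf V^\le$. A binary term $\Rightarrow$ is a *deductive implication* for $L$ if $\Gamma,\varphi\vdash_L\psi$ is always equivalent to $\Gamma\vdash_L\varphi\Rightarrow\psi$.

The logic $L$ is *saturated* if it is maximally paraconsistent, is contained in CPL and has a deductive implication. It is *ideal* if, moreover, $L+\tau=\mathrm{CPL}$ for every classical tautology $\tau$ not provable in $L$. Here $L+\tau$ is the extension of $L$ by all instances of $\tau$ as axioms.

The definitions in [1, 8] also require $\Rightarrow$ to be classical on $\{0,1\}$. This is automatic, because $\vdash\bot\Rightarrow p$, $\vdash p\Rightarrow\top$ and $\top\Rightarrow\bot\vdash\bot$ hold in $L$, and hence in CPL.

Consider the following conditions on a paraconsistent chain matrix $M=\langle\mathbf C,F\rangle$.

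**(C)** There is a unary term $\nu$ such that, for all $a\in C$, $\nu(a)\in F$ iff $a\notin F$.

**(U)** For each $\gamma(p_1,\dots,p_m)\in\mathrm{Sat}(M)$ there are unary terms $t_1,\dots,t_m$ such that $\gamma(t_1(a),\dots,t_m(a))\in F$ for every contradictory $a$.

**(I)** For each classical tautology $\tau$ there is a formula $\psi$ such that $\vdash_M\tau\vee\kappa(\psi)$.

Recovering truth values from one non-classical value by unary terms is also the idea behind the sufficient condition for maximality of finite matrices in [7, Theorem 1].

**Theorem 1.** *Let $\mathsf V$ be an involutive semilinear variety.*

1. *Every saturated extension of $\mathsf V^\le$ is $L(M)$ for a paraconsistent chain matrix $M$ satisfying (C).*
2. *For any paraconsistent chain matrix $M$ satisfying (C), $L(M)$ is saturated iff it is maximally paraconsistent, iff $M$ satisfies (U).*
3. *In that case, $L(M)$ is ideal iff $M$ satisfies (I).*

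*Proof.* 1. Let $L$ be saturated and put $\nu(x)=x\Rightarrow\bot$. By finitarity there is an $L$-theory $T$ maximal among those that contain $\kappa(p)$ and omit $\bot$. Then $\varphi\notin T$ iff $T,\varphi\vdash_L\bot$, iff $\nu(\varphi)\in T$.

In a chain, $x\vee y$ is one of $x$ and $y$. Hence
$$\nu(\varphi)\wedge\nu(\psi)\le\nu(\varphi\vee\psi),$$
and so $T$ is prime. Lemma 1 gives a paraconsistent chain matrix $M$ satisfying (C), which is a model of $L$ by (F1) and (F2). Maximality yields $L=L(M)$.

2. By (C), $\nu(x)\vee y$ is a deductive implication for $L=L(M)$. This proves the first equivalence.

If $L$ is maximally paraconsistent, then by (F2) it is the logic of $\langle Fm_1,T_L\rangle$. So each $\gamma\in\mathrm{Sat}(M)$ has a substitution instance in $T_L$. This is (U).

Conversely, assume (U), and let an extension $L'$ contain a rule $\gamma\vdash\varphi$ that fails in $M$. The formula $\gamma\wedge\nu(\varphi)$ is satisfiable in $M$ and entails $\bot$ in $L'$. By (U), $\kappa(p)$ entails an instance of it in $L$. Therefore $\kappa(p)\vdash_{L'}\bot$.

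3. Suppose that $L$ is ideal. The tautology $\nu(\kappa(p))$ is not provable in $L$, so adding it gives CPL. For each tautology $\tau$ we therefore have
$$\nu(\kappa(\psi_1)),\dots,\nu(\kappa(\psi_m))\vdash_M\tau$$
for some formulas $\psi_i$. Put $\psi=\bigvee_i\kappa(\psi_i)$. Then $\vdash_M\tau\vee\psi$ and $\kappa(\psi)=\psi$, so (I) holds.

Conversely, assume (I). Let $\tau_0$ be a tautology not provable in $L$, and put $L'=L+\tau_0\subseteq\mathrm{CPL}$. As an axiomatic extension, $L'$ retains the deductive implication. It is not paraconsistent, so it proves every $\nu(\kappa(\psi))$. Since
$$\tau\vee\kappa(\psi),\ \nu(\kappa(\psi))\vdash_M\tau,$$
condition (I) shows that $L'$ proves every tautology. By the deduction theorem, $L'=\mathrm{CPL}$. ∎

**Remark 1.** Every saturated extension of $\mathsf V^\le$ is thus a logic of formal inconsistency, with consistency operator $\circ\varphi=\nu(\kappa(\varphi))$.

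## 4 Maximally paraconsistent logics and products of matrices

Let $\mathcal P$ be the set of paraconsistent chain matrices, where matrices with the same logic are identified. For nonempty $S\subseteq\mathcal P$, let $\mathbb L(S)$ be the logic of the direct product of the members of $S$, and put $\mathrm{Sat}(S)=\bigcap_{M\in S}\mathrm{Sat}(M)$. Evaluations in different factors are independent. So, as for the finite products in [8, 9],
$$\gamma\vdash_{\mathbb L(S)}\varphi\quad\text{iff}\quad\gamma\notin\mathrm{Sat}(S),\ \text{ or }\ \gamma\vdash_M\varphi\text{ for all }M\in S.\tag{1}$$
This logic is paraconsistent. It is contained in CPL, because the product contains a diagonal copy of $\langle\mathbf 2,\{1\}\rangle$.

### 4.1 Reduction to products

The following proof uses definitions by cases, a standard tool in discriminator varieties [5].

**Proposition 1.** *If $\mathsf V$ has $\Delta$, every paraconsistent extension $L$ of $\mathsf V^\le$ is contained in $\mathbb L(S)$ for some nonempty $S\subseteq\mathcal P$.*

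*Proof.* Put $T=T_L$. The formulas of $Fm_1$ that take only the values $0$ and $1$ in $\mathsf V$-chains form, modulo $\mathsf V$, a Boolean algebra $B$. Given $\beta\in B$ and substitutions $\sigma,\sigma':Fm\to Fm_1$, there is a substitution $\rho$ with
$$\rho\varphi=(\beta\wedge\sigma\varphi)\vee({\sim}\beta\wedge\sigma'\varphi)\quad\text{for all }\varphi.\tag{2}$$
To see this, define $\rho$ by (2) on variables and check the identity in chains. For a given $\gamma$, the choice $\beta=\delta(\sigma'\gamma,\sigma\gamma)$ gives $\rho\gamma=\sigma\gamma\vee\sigma'\gamma$.

For an ultrafilter $u$ of $B$, put
$$T_u=\{\varphi\in Fm_1:{\sim}\beta\vee\varphi\in T\text{ for some }\beta\in u\}.$$
This is a lattice filter containing $T$, and it is prime when proper. Indeed, suppose that ${\sim}\beta\vee\varphi\vee\psi\in T$ with $\beta\in u$. One of $\delta(\varphi,\psi)$ and $\delta(\psi,\varphi)$ lies in $u$, say the first. Then $\psi\in T_u$, because
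$${\sim}\beta\vee\varphi\vee\psi\le{\sim}(\beta\wedge\delta(\varphi,\psi))\vee\psi .$$
Let $S\subseteq\mathcal P$ consist of the matrices that Lemma 1 assigns to the proper filters $T_u$.

*Claim. If $\gamma$ is satisfiable in every member of $S$, then $\sigma_0\gamma\in T$ for some substitution $\sigma_0$.*

By the observation after (2), the set
$$I=\{\beta\in B:{\sim}\beta\vee\sigma\gamma\in T\text{ for some }\sigma\}$$
is an ideal of $B$. If it is proper, take an ultrafilter $u$ disjoint from it. No instance of $\gamma$ lies in $T_u$. So $T_u$ is proper and $\gamma$ is unsatisfiable in the corresponding member of $S$, a contradiction. Hence $\top\in I$, which proves the claim.

Applying the claim to $\bot$ shows that $S$ is nonempty.

Now let $\gamma\vdash_L\varphi$ with $\gamma\in\mathrm{Sat}(S)$, and take $\sigma_0$ as in the claim. Suppose that $\sigma\gamma\in T_u$, say ${\sim}\beta\vee\sigma\gamma\in T$ with $\beta\in u$. Define $\rho$ by (2) with $\sigma'=\sigma_0$. Then
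$$\rho\gamma\ge({\sim}\beta\vee\sigma\gamma)\wedge\sigma_0\gamma\in T,$$
so $\rho\varphi\in T$ by (F2). Since $\rho\varphi\le{\sim}\beta\vee\sigma\varphi$, we get $\sigma\varphi\in T_u$. Thus the rule holds in all members of $S$, and (1) gives $L\subseteq\mathbb L(S)$. ∎

### 4.2 Unique decomposition

We next determine which products are maximal. For nonempty $S\subseteq\mathcal P$, let
$$\overline S=\Big\{N\in\mathcal P:\bigcap_{M\in S}L(M)\subseteq L(N)\Big\},$$
and call $S$ *closed* if $S=\overline S$.

Write $N\sqsubseteq M$ if $\mathrm{Sat}(N)\subseteq\mathrm{Sat}(M)$. Note that $L(M)\subseteq L(N)$ implies $N\sqsubseteq M$. A subset $S$ of $U$ is *coinitial* in $U$ if for each $M\in U$ there is $N\in S$ with $N\sqsubseteq M$. In that case $\mathrm{Sat}(S)=\mathrm{Sat}(U)$.

**Definition 3.** A matrix $M\in\mathcal P$ is *primitive* if no $N\in\mathcal P$ has $L(M)\subsetneq L(N)$. A *base* is a nonempty set $S$ of pairwise $\sqsubseteq$-incomparable primitive matrices that is coinitial in $\overline S$.

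**Lemma 2.** *Let $S,S',U\subseteq\mathcal P$ be nonempty, with $U$ closed.*

1. *$\mathbb L(S)\subseteq\mathbb L(S')$ iff $S'\subseteq\overline S$ and $\mathrm{Sat}(S')\subseteq\mathrm{Sat}(S)$. In particular, $\mathbb L(S)\subseteq\mathbb L(\overline S)$.*
2. *If each finite subset of $\Sigma\subseteq Fm$ is disjoint from $\mathrm{Sat}(N)$ for some $N\in U$, then so is $\Sigma$.*
3. *If $M\in\mathcal P$ and $\mathrm{Sat}(U)\subseteq\mathrm{Sat}(M)$, then $N\sqsubseteq M$ for some $N\in U$.*
4. *Every nonempty finite set of primitive matrices is closed.*

*Proof.* 1. The implication from right to left follows from (1). Assume $\mathbb L(S)\subseteq\mathbb L(S')$. Rules with conclusion $\bot$ give $\mathrm{Sat}(S')\subseteq\mathrm{Sat}(S)$.

Let $\gamma\vdash\varphi$ hold in all members of $S$, and let $z$ be a new variable. The rule $\gamma\vee z\vdash\varphi\vee z$ holds in them too, so it belongs to $\mathbb L(S')$. Its premise is satisfiable in every chain matrix, so it holds in every member of $S'$. Substituting $\bot$ for $z$ shows that $S'\subseteq\overline S$.

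2. The matrices representing members of $U$ form an elementary class, in the language with a predicate for the designated set. Unsatisfiability of a formula is a first-order sentence. Apply the compactness theorem.

3. Put $\Sigma=Fm\setminus\mathrm{Sat}(M)$. A finite disjunction of members of $\Sigma$ is unsatisfiable in $M$, hence in some member of $U$. Apply item 2.

4. Let $N\in\overline{\{M_1,\dots,M_k\}}$ with all $M_i$ primitive. Suppose that, for each $i$, some rule $\gamma_i\vdash_{M_i}\varphi_i$ fails in $N$. Rename variables so that different rules share none. Then $\bigwedge_i\gamma_i\vdash\bigvee_i\varphi_i$ holds in every $M_i$ and fails in $N$, which is impossible. So $L(M_i)\subseteq L(N)$ for some $i$, and $N=M_i$. ∎

Call $N$ a *core* of a closed set $U$ if $N\in U$ and every $N'\in U$ with $N'\sqsubseteq N$ satisfies $L(N')\subseteq L(N)$. To construct cores we borrow the idea of a maximal positive type from positive model theory [3].

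**Lemma 3.** *The cores of a closed set $U$ form a base that is coinitial in $U$. Conversely, every base $S$ is the set of cores of $\overline S$.*

*Proof.* Let $M\in U$. By Lemma 2(2), every $\sqsubseteq$-chain in $U$ has a lower bound in $U$. Zorn's lemma gives $M_0\in U$ such that $M_0\sqsubseteq M$ and $\mathrm{Sat}(M_0)$ is minimal.

By Zorn's lemma again, choose $P\subseteq Fm_1$ maximal among the sets that contain $\kappa(p)$ and have all their finite conjunctions in $\mathrm{Sat}(M_0)$.

Let $N'$ be any chain matrix with $\mathrm{Sat}(N')=\mathrm{Sat}(M_0)$. Some ultrapower of $N'$ has an element $a$ at which all formulas of $P$ are designated. By maximality of $P$, no other formula of $Fm_1$ is designated at $a$. So the submatrix generated by $a$ has the logic of $\langle Fm_1,P\rangle$. It therefore represents an element $N\in\mathcal P$ that does not depend on $N'$, and $L(N')\subseteq L(N)$.

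Taking $N'=M_0$ gives $N\in U$ and $N\sqsubseteq M_0\sqsubseteq M$. If $N'\in U$ and $N'\sqsubseteq N$, then $\mathrm{Sat}(N')=\mathrm{Sat}(M_0)$ by minimality, so $L(N')\subseteq L(N)$. Thus $N$ is a core. Hence the cores are coinitial in $U$, and so also in their own closure.

Cores are primitive. If $N$ is a core and $L(N)\subseteq L(N')$ with $N'\in\mathcal P$, then $N'\in U$ and $N'\sqsubseteq N$, so $L(N')=L(N)$. If $N'\sqsubseteq N$ are both cores, then $L(N')\subseteq L(N)$, and primitivity gives $N'=N$. So the cores form a base.

Finally, let $S$ be a base and $N$ a core of $\overline S$. Some $M\in S$ has $M\sqsubseteq N$. Then $L(M)\subseteq L(N)$, so $N=M\in S$. Conversely, each member of $S$ lies above a core, and equals it by incomparability. ∎

**Theorem 2.** *Let $\mathsf V$ be an involutive semilinear variety with $\Delta$. The map $S\mapsto\mathbb L(S)$ is a bijection from the bases onto the maximally paraconsistent extensions of $\mathsf V^\le$. If a base $S$ has more than one member, then $\mathbb L(S)$ has no deductive implication.*

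*Proof.* Let $S$ be a base and let $L\supseteq\mathbb L(S)$ be paraconsistent. By Proposition 1 and Lemma 2(1), $L\subseteq\mathbb L(U)$ for a closed set $U$. Moreover, $U\subseteq\overline S$ and $\mathrm{Sat}(U)\subseteq\mathrm{Sat}(S)$.

For $M\in S$, Lemma 2(3) gives $N\in U$ with $N\sqsubseteq M$. Since $M$ is a core of $\overline S$, we have $L(N)\subseteq L(M)$, and so $M\in U$. Thus $S\subseteq U\subseteq\overline S$, and coinitiality gives $\mathrm{Sat}(S)=\mathrm{Sat}(U)$. By Lemma 2(1), $\mathbb L(U)\subseteq\mathbb L(S)$. Hence $\mathbb L(S)$ is maximally paraconsistent.

Conversely, a maximally paraconsistent extension equals some $\mathbb L(S_0)$ by Proposition 1. Let $S$ be the base formed by the cores of $\overline{S_0}$. Lemma 2(1) gives $\mathbb L(S_0)\subseteq\mathbb L(S)$, and maximality gives equality.

If two bases define the same logic, they have the same closure by Lemma 2(1). They then coincide by Lemma 3.

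Finally, if $\mathbb L(S)$ has a deductive implication, it is saturated. By Theorem 1 it equals $L(M)=\mathbb L(\{M\})$ for some $M\in\mathcal P$. By maximality $M$ is primitive, so $\{M\}$ is a base and $S=\{M\}$. ∎

## 5 The case of Gödel logics and finite-valued Łukasiewicz logics

Theorem 2 becomes explicit when there are finitely many formulas in one variable modulo $\mathsf V$.

Let $\mathbf C$ be a finite $\mathsf V$-chain. Call $c\in C$ a *threshold* if $0<c\le{\sim}c$ and every element of the interval $[c,{\sim}c]$ generates $\mathbf C$. Let $s(\mathbf C)$ be the number of thresholds, and put $F_c=\{x:x\ge c\}$.

**Theorem 3.** *Suppose that $\mathsf V$ has $\Delta$ and that its free algebra on one generator is finite. The maximally paraconsistent extensions of $\mathsf V^\le$ are exactly the logics of the products*
$$\langle\mathbf C_1,F_{c_1}\rangle\times\dots\times\langle\mathbf C_k,F_{c_k}\rangle\qquad(k\ge1),$$
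*where the $\mathbf C_i$ are pairwise non-isomorphic finite $\mathsf V$-chains and $c_i$ is a threshold of $\mathbf C_i$. Moreover:*

1. *There are $\prod_{\mathbf C}(1+s(\mathbf C))-1$ of them, where $\mathbf C$ ranges over isomorphism types.*
2. *Such a logic is saturated iff $k=1$. It is ideal iff, in addition, $\mathbf 2$ is the only proper subalgebra of $\mathbf C_1$.*
3. *Every paraconsistent structural extension of $\mathsf V^\le$, finitary or not, is contained in one of them.*

*Proof.* For an element $a$ of a $\mathsf V$-chain, let $\chi_a(p)$ be the conjunction of those formulas $\delta(t,t')$ and ${\sim}\delta(t,t')$ that take the value $1$ at $a$. Here $t,t'$ range over finitely many representatives of $Fm_1$. For $b$ in any $\mathsf V$-chain, $\chi_a(b)=1$ if $a\mapsto b$ extends to an isomorphism of the generated subalgebras, and $\chi_a(b)=0$ otherwise.

The only embedding of a finite chain into itself is the identity. So if $a$ generates $\mathbf C$, then $\chi_a$ is the characteristic function of $\{a\}$ on $C$. By taking disjunctions of formulas $\chi_a(p)\wedge t_a(p)$, we obtain terms with arbitrary prescribed values at the generators of $\mathbf C$ and value $0$ elsewhere.

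Let $c$ be a threshold of $\mathbf C$ and put $M=\langle\mathbf C,F_c\rangle$. Its contradictory elements form the interval $[c,{\sim}c]$. Choose a term $f$ defining the characteristic function of this interval, and a term $g$ with value $c$ at every generator and $0$ elsewhere. Then
$$\nu(p)={\sim}\big(f(p)\vee\delta({\sim}p,p)\big)$$
witnesses (C). If $\gamma$ is satisfied by the values $t_i(c)$, the terms $t_i(g(p))$ witness (U). So $L(M)$ is saturated and $M$ is primitive.

If $\mathbf 2$ is the only proper subalgebra of $\mathbf C$, then $\psi=\bigvee_ig(p_i)$ witnesses (I) for any tautology $\tau(p_1,\dots,p_m)$. If there is another proper subalgebra, it has no contradictory element, and the tautology $\delta(\kappa(p),\bot)$ takes the value $0$ in it. Then (I) fails.

Every primitive matrix has the form just considered. Indeed, choose a contradictory element that generates a subalgebra $\mathbf C$ of least size. The least designated element of $\mathbf C$ is a threshold, and by primitivity this submatrix has the same logic.

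Now let $c$ and $c'$ be thresholds with $\langle\mathbf C,F_c\rangle\sqsubseteq\langle\mathbf D,F_{c'}\rangle$. Then $\kappa(p)\wedge\chi_c(p)$ is satisfied by some $b\in D$. This $b$ is contradictory, so it generates $\mathbf D$. Hence there is an isomorphism $\mathbf C\to\mathbf D$ sending $c$ to an element $b\ge c'$. Conversely, such an isomorphism preserves satisfiability.

So primitive matrices over non-isomorphic chains are incomparable, while different thresholds of one chain give distinct, comparable members of $\mathcal P$. There are finitely many primitive matrices. The classification and items 1 and 2 now follow from Lemma 2(4) and Theorems 1 and 2.

For item 3, the paraconsistent model given by (F2) is finite modulo $\mathsf V$. The full consequence relation of a finite matrix is finitary [14]. Apply (F3) to that relation. ∎

Let $\mathsf J_3$ and $\mathsf J_4$ be the logics of $\langle\mathbf{GV}_{3\sim},F_{1/2}\rangle$ and $\langle\mathbf{GV}_{4\sim},F_{1/3}\rangle$, and let $\mathsf J_3\times\mathsf J_4$ be the logic of their product.

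**Theorem 4.** *A structural extension of $\mathrm G^\le_\sim$, finitary or not, is paraconsistent iff it is contained in one of the pairwise incomparable logics $\mathsf J_3$, $\mathsf J_4$ and $\mathsf J_3\times\mathsf J_4$. The saturated extensions are exactly $\mathsf J_3$ and $\mathsf J_4$, and both are ideal.*

*Proof.* In a Gödel chain with involution, every set $\{0,a,{\sim}a,1\}$ is a subalgebra. So the one-generated chains are $\mathbf 2$, $\mathbf{GV}_{3\sim}$ and $\mathbf{GV}_{4\sim}$, and the free algebra on one generator is finite. The last two chains have one threshold each, and no proper subalgebra other than $\mathbf 2$. Apply Theorem 3. ∎

For $n>4$, the variety generated by $\mathbf{GV}_{n\sim}$ always contains $\mathbf{GV}_{4\sim}$, and it contains $\mathbf{GV}_{3\sim}$ iff $n$ is odd. So Theorem 3 recovers the lists of [8, Theorem 1], with one correction.

**Remark 2.** In [8, Proposition 5 and Theorem 1(2)], $\mathsf J_3\times\mathsf J_4$ is said to be saturated, with deductive implication $\neg x\vee y$. One can see directly that it has no deductive implication.

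The formula $\alpha=\delta(p,{\sim}p)\wedge\delta({\sim}p,p)$ is unsatisfiable in the second factor, so $\alpha\vdash\bot$ holds in the product. A deductive implication would make $\alpha\Rightarrow\bot$ a theorem. Taking $p=1/2$ in the first factor gives $1\Rightarrow0=1$ in $\mathbf 2$. Then $\top\Rightarrow\bot$ is a theorem, and so is $\bot$, which is absurd.

By Theorem 3, the products of two or more factors in [8, Theorem 3 and Corollary 2] are likewise maximally paraconsistent but not saturated.

We turn to Łukasiewicz chains. The element $j/d$ generates $\text{ŁV}_{d+1}$ iff $\gcd(j,d)=1$. So the thresholds are the following fractions.

**Definition 4.** A fraction $r=k/d\in(0,1/2]$, in lowest terms, is *sharp* if every integer $j$ with $k\le j\le d-k$ is coprime to $d$. For any $r=k/d\in(0,1/2]$ in lowest terms, put $M_r=\langle\text{ŁV}_{d+1},F_r\rangle$.

For even $d$, the choice $j=d/2$ forces $d=2$. For odd $d$ we have $\gcd(j,d)=\gcd(d-2j,d)$, and $d-2j$ runs through the odd integers of absolute value at most $d-2k$. Hence:

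> $k/d$ is sharp iff $k/d=1/2$, or $d$ is odd and $d-2k$ is smaller than the least prime factor of $d$.

The number of sharp fractions with denominator $d$ is therefore the number $s(d)$ of the Introduction. The chains in the variety of $\text{ŁV}_{n+1}$ are the $\text{ŁV}_{d+1}$ with $d\mid n$ [6], so Theorem 3 gives the following.

**Corollary 1.** *The maximally paraconsistent extensions of $\text{Ł}^\le_{n+1}$ are the logics of the products $M_{r_1}\times\dots\times M_{r_m}$, where $m\ge1$ and the $r_i$ are sharp fractions whose denominators are distinct divisors of $n$. Their number is $\prod_{d\mid n}(1+s(d))-1$. Such a logic is saturated iff $m=1$, and ideal iff in addition the denominator is prime.*

**Example 1.** For $n=15$ the relevant sharp fractions are $1/3$, $1/5$, $2/5$ and $7/15$. So $\text{Ł}^\le_{16}$ has eleven maximally paraconsistent extensions, of which four are saturated and three are ideal. The logic of $M_{7/15}$ is the isolated example that closes [8, Section 6].

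## 6 Saturated paraconsistency and infinite-valued Łukasiewicz logic

The variety of MV-algebras is not locally finite and does not have $\Delta$. We use two classical theorems, both found in [6].

- **Di Nola's theorem.** Every MV-chain embeds in an ultrapower of $[0,1]$. We regard MV-chains as subalgebras of such ultrapowers. The standard part map $\mathrm{st}$ is then a homomorphism into $[0,1]$.
- **McNaughton's theorem.** The term functions of $[0,1]$ are exactly the continuous functions $[0,1]^m\to[0,1]$ with finitely many affine pieces, each with integer coefficients. By Łoś's theorem, the same piecewise descriptions hold in ultrapowers.

Write $[f]=\min(1,\max(0,f))$. It follows that the subalgebra generated by $a$ consists of the elements of $\mathbb Z+\mathbb Za$ between $0$ and $1$. Using steep truncated affine functions, we can also find a term equal to $1$ and $0$ on neighbourhoods of two given disjoint closed subsets of $[0,1]$. Hence terms prescribed near finitely many distinct points can be glued into a single term.

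**Definition 5.** Let $r=k/d\in(0,1/2)$ be in lowest terms and let $\varepsilon$ be a positive infinitesimal. Let $\mathbf A_r$ be the MV-chain generated by $r+\varepsilon$, and put
$$M_r^+=\langle\mathbf A_r,\{x\in A_r:x>r\}\rangle .$$

The position of $m+n(r+\varepsilon)$ relative to any rational number does not depend on $\varepsilon$. So different infinitesimals give isomorphic matrices, by an isomorphism that matches the generators. Also $\mathrm{st}(A_r)=\text{ŁV}_{d+1}$, and the only rational numbers in $A_r$ are $0$ and $1$.

**Lemma 4.** *Let $\langle\mathbf C,F\rangle$ and $\langle\mathbf C',F'\rangle$ be MV-chain matrices with the same logic, and suppose that $\mathrm{st}(C)$ and $\mathrm{st}(C')$ are finite. Then $\mathrm{st}(F)=\mathrm{st}(F')$.*

*Proof.* Given $x\in[0,1]$, choose a term $g$ equal to $1$ near $x$ and to $0$ near all other points of $\mathrm{st}(C)\cup\mathrm{st}(C')$. In either matrix, $p\wedge g(p)$ is satisfiable iff $x$ is the standard part of a designated element. ∎

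**Theorem 5.** *The saturated finitary extensions of $\text{Ł}^\le$ are exactly*

- *the logics $L(M_r)$ with $r$ sharp, and*
- *the logics $L(M_r^+)$ with $r$ sharp and $r\ne1/2$.*

*They are pairwise distinct. Each is ideal iff the denominator of $r$ is prime. No $L(M_r^+)$ is the logic of a finite matrix.*

*Proof.* There are five steps.

(i) *Every saturated extension is some $L(M_r)$ or $L(M_r^+)$.*

By Theorem 1, it is $L(M)$ for a chain matrix $M=\langle\mathbf C,F\rangle$ satisfying (C) with a term $\nu$. We may replace $M$ by any paraconsistent submatrix of an ultrapower. This preserves (C) and, by maximality, the logic.

Suppose that a contradictory element has irrational standard part. Then $\mathrm{st}(C)$ is dense in $[0,1]$, and there are contradictory elements arbitrarily close to $1/2$. So an ultrapower has a contradictory element with standard part $1/2$. In all cases, then, we may assume that $\mathbf C$ is generated by a contradictory element with rational standard part.

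Now $\mathrm{st}(C)$ is finite. Put $r=\min\mathrm{st}(F)\le1/2$. There is a contradictory $c$ with $\mathrm{st}(c)=r$. If $r<1/2$, any designated element with standard part $r$ will do. If $r=1/2$, any contradictory element will do. Passing to a submatrix again, we may assume that $c$ generates $\mathbf C$. Elements with standard part above $r$ are designated, and those with standard part below $r$ are not.

If all elements with standard part $r$ are designated, then $r>0$. The map $\mathrm{st}$ sends $M$ onto $M_r$, preserving and reflecting designation. Hence $L(M)=L(M_r)$.

Otherwise, consider any $a\in F$ and $b\notin F$ with standard part $r$. Since $\nu(a)\notin F$ and $\nu(b)\in F$, we have
$$\nu(a)<a\qquad\text{and}\qquad\nu(b)>b .$$
Taking standard parts gives $\nu(r)=r$ in $[0,1]$. The function $\nu(x)-x$ vanishes at $r$ and is affine on a small interval on each side of $r$. Its sign is therefore constant on each side. So $a$ and $b$ lie strictly on opposite sides, that is, $b<r<a$.

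This holds for all such pairs. Hence $F=\{x\in C:x>r\}$, $r>0$, and $c-r$ is a positive infinitesimal. Since ${\sim}c\in F$, we also have $r<1/2$. Thus $M\cong M_r^+$.

(ii) *The fraction $r=k/d$ obtained in (i) is sharp.*

Otherwise some $j$ with $k<j<d-k$ is not coprime to $d$. The inequalities are strict because $k$ and $d-k$ are coprime to $d$. An element with standard part $j/d$ is contradictory, and it generates a submatrix in which no element has standard part $r$. By Lemma 4, this submatrix defines a proper paraconsistent extension, a contradiction.

(iii) *All the listed logics are saturated.*

For $M_r$ this is in Corollary 1. Let $r=k/d<1/2$ be sharp, and put
$$\nu(x)=[\,k-(d-1)x\,]=[\,r-(d-1)(x-r)\,].$$
Since $r\notin A_r$, this term witnesses (C) for $M_r^+$.

For each $j$ coprime to $d$ with $0<j<d$, choose integers $u_j,v_j$ with $u_j\,j/d+v_j=r$. By gluing, there is a term $g$ that near each such $j/d$ is given by
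$$g(x)=u_jx+v_j+(|u_j|+1)\,|dx-j| .$$
Let $a\in A_r$ have one of these standard parts $j/d$. Since $a\ne j/d$, the difference $g(a)-r$ is a positive infinitesimal. Therefore $r+\varepsilon\mapsto g(a)$ extends to an isomorphism of $M_r^+$ onto the submatrix generated by $g(a)$.

By sharpness, this applies to every contradictory $a$. So if $\gamma$ is satisfied by the values $t_i(r+\varepsilon)$, the terms $t_i(g(p))$ witness (U). By Theorem 1, $L(M_r^+)$ is saturated.

(iv) *The ideal ones are those with $d$ prime.*

For $M_r$ this is again in Corollary 1. Consider $M_r^+$ with $d$ prime, and let $\tau(p_1,\dots,p_m)$ be a tautology. If the values of all the $p_i$ have standard part $0$ or $1$, then the value of $\tau$ has standard part $1$ and is designated. Otherwise some $g(p_i)$ is infinitesimally above $r$, and hence contradictory. So $\psi=\bigvee_i\kappa(g(p_i))$ witnesses (I).

If $d$ is composite, let $q$ be a prime factor and take $a\in A_r$ with $\mathrm{st}(a)=1/q$. By sharpness, the subalgebra generated by $a$ has no contradictory element. A term equal to $1$ at $0$ and $1$, and to $0$ near $1/q$, is a tautology with value $0$ at $a$. So (I) fails.

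(v) *Distinctness and absence of finite matrices.*

By Lemma 4, the logic determines $r$. With $\nu$ as in (iii), the formula $p\wedge\nu(p)$ is satisfiable in $M_r$ but not in $M_r^+$. So the listed logics are distinct.

Finally, let $\theta_m(x,y)=[\,y-m(dx-k)\,]$ for $m\in\mathbb N$. For $n\in\mathbb N$, the elements $x=r+\varepsilon$ and $y=r+(1+nd)\varepsilon$ lie in $A_r$. At these elements $\theta_m$ has value $r+(1+(n-m)d)\varepsilon$, which is designated iff $n\ge m$. So no two of the $\theta_m$ are interderivable in $L(M_r^+)$. A finite matrix has only finitely many binary term functions, so it cannot define this logic. ∎

**Example 2.** Up to language, $L(M_{1/3})$ is $\mathsf J_4$ [8]. Its companion $L(M^+_{1/3})$ is an ideal paraconsistent logic that is not finite-valued. Both have the deductive implication ${\sim}(x\oplus x)\vee y$.

Without a deductive implication there are many more maximal logics. The next result also shows that Theorem 2 needs its hypothesis on $\Delta$.

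**Proposition 2.** *The logic $\text{Ł}^\le$ has exactly $2^{\aleph_0}$ maximally paraconsistent finitary extensions. At least one of them is not of the form $\mathbb L(S)$.*

*Proof.* There are at most $2^{\aleph_0}$ finitary logics. For an odd prime $q$, put $r_q=(q-1)/(2q)$. These numbers converge to $1/2$, so there is a term $g_q$ that vanishes at $r_q$ and equals $1$ at every other $r_{q'}$.

For a nonempty set $Q$ of odd primes, let $L_Q=\mathbb L(\{M_{r_q}:q\in Q\})$. The only designated value of $\kappa(p)$ in $M_{r_q}$ is $r_q$. So, by (1),
$$\kappa(p)\wedge g_q(\kappa(p))\vdash_{L_Q}\bot\ \text{ if }q\in Q,\qquad\kappa(p)\vdash_{L_Q}g_q(\kappa(p))\ \text{ if }q\notin Q.$$
No paraconsistent logic contains both rules for the same $q$. Hence (F3) gives different maximal extensions for different sets $Q$.

For the second assertion, let $L_0$ be the logic of $\langle Fm_1,\{\varphi:\kappa(p)\le\varphi\}\rangle$, which is paraconsistent. Put
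$$\gamma(p)=\kappa(p)\wedge|4\kappa(p)-1| .$$
Suppose that $\kappa(p)\le\gamma(t(p))$ for some term $t$. Then $\kappa(t(1/2))=1/2$, while $\kappa(t(0))=0$. By continuity, $\kappa(t(x))=1/4$ for some $x\in(0,1/2)$. There $\gamma(t(x))=0<\kappa(x)$, a contradiction. Thus $\gamma\vdash_{L_0}\bot$.

On the other hand,
$$\kappa(p)\le\gamma(p)\vee\gamma(2\kappa(p)).$$
To check this on $[0,1]$, put $y=\kappa(p)$. If $y\notin(1/5,1/3)$, then $\gamma(p)=y$. Otherwise $\gamma(2y)=\kappa(2y)>1/3>y$. So $\gamma$ is satisfiable in every member of $\mathcal P$, and no $\mathbb L(S)$ extends $L_0$. Apply (F3) to $L_0$. ∎

## 7 A final example: product logic with an involution

It is known that standard algebras with different involutions can be distinguished by formulas; see [13]. We need a stronger separation: a continuum of matrices whose logics, taken in pairs, have no common paraconsistent extension.

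**Theorem 6.** *The logic $\Pi^\le_\sim$ has exactly $2^{\aleph_0}$ ideal paraconsistent finitary extensions.*

*Proof.* Only the lower bound needs proof. For real $\lambda>0$, define a decreasing involution of $(0,\infty)$ by
$$h_\lambda(x)=x^{-\lambda}\ \text{ for }x\ge1,\qquad h_\lambda(x)=x^{-1/\lambda}\ \text{ for }x\le1.$$
Expand the standard product algebra by ${\sim}a=\exp(-h_\lambda(-\ln a))$ for $0<a<1$, with ${\sim}0=1$ and ${\sim}1=0$. Let $N_\lambda$ be the resulting matrix with designated set $(0,1]$. Its contradictory elements are those of $(0,1)$.

By Lemma 3, there is a primitive $K_\lambda$ with $L(N_\lambda)\subseteq L(K_\lambda)$. By Theorem 2, $L(K_\lambda)$ is maximally paraconsistent. The rules
$$\vdash p\vee\neg p,\qquad p\wedge\neg p\vdash\bot,\qquad\vdash\tau(p_1,\dots,p_m)\vee\bigvee_i\kappa(p_i),$$
where $\tau$ is any tautology, hold in $N_\lambda$ and hence in $K_\lambda$. So $K_\lambda$ satisfies (C) and (I), and $L(K_\lambda)$ is ideal by Theorem 1.

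It remains to separate these logics. In $N_\lambda$, if $0<c\le{\sim}c$, then $-\ln c\ge1$. Consequently
$${\sim}c=\big({\sim}(c^2)\big)^{2^\lambda},\qquad\text{with }0<{\sim}(c^2)<1 .$$
Given $\lambda<\mu$, choose positive integers $m,n$ with $2^\lambda<m/n<2^\mu$, and put
$$\beta=\delta\Big(({\sim}\kappa(p))^n,\ \big({\sim}(\kappa(p)^2)\big)^m\Big).$$
Then $\kappa(p)\vdash_{N_\lambda}{\sim}\beta$ and $\kappa(p)\vdash_{N_\mu}\beta$, while $\beta\wedge{\sim}\beta=\bot$. So no paraconsistent logic extends both $L(N_\lambda)$ and $L(N_\mu)$. In particular, $L(K_\lambda)\ne L(K_\mu)$. ∎

## 8 Conclusions

Over an involutive semilinear variety, a deductive implication forces a maximally paraconsistent finitary logic to come from a single chain. When the variety has $\Delta$, every maximally paraconsistent finitary extension is the product of a unique base. The three logics found in [8] arise because exactly two Gödel chains with involution have a threshold, and each has only one. Passing to infinitely many truth values adds no maximal logic in the Gödel case. In the Łukasiewicz case it adds a second infinite family of ideal logics.

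Two questions are not settled here. One is to describe all maximally paraconsistent extensions of $\text{Ł}^\le$, for which products of chains do not suffice by Proposition 2. The other is to find the counterparts of Theorems 5 and 6 when infinitary logics are admitted.

## References

[1] O. Arieli, A. Avron and A. Zamansky. Ideal paraconsistent logics. *Studia Logica* 99:31–60, 2011.

[2] O. Arieli, A. Avron and A. Zamansky. Maximal and premaximal paraconsistency in the framework of three-valued semantics. *Studia Logica* 97:31–60, 2011.

[3] I. Ben Yaacov and B. Poizat. Fondements de la logique positive. *Journal of Symbolic Logic* 72:1141–1162, 2007.

[4] F. Bou, F. Esteva, J. M. Font, A. Gil, L. Godo, A. Torrens and V. Verdú. Logics preserving degrees of truth from varieties of residuated lattices. *Journal of Logic and Computation* 19:1031–1069, 2009.

[5] S. Burris and H. P. Sankappanavar. *A Course in Universal Algebra*. Springer, 1981.

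[6] R. Cignoli, I. M. L. D'Ottaviano and D. Mundici. *Algebraic Foundations of Many-Valued Reasoning*. Kluwer, 2000.

[7] M. E. Coniglio, F. Esteva, J. Gispert and L. Godo. Maximality in finite-valued Łukasiewicz logics defined by order filters. *Journal of Logic and Computation* 29:125–156, 2019. Numbering follows arXiv:1803.09815.

[8] M. E. Coniglio, F. Esteva, J. Gispert and L. Godo. Degree-preserving Gödel logics with an involution: intermediate logics and (ideal) paraconsistency. In O. Arieli and A. Zamansky (eds.), *Arnon Avron on Semantics and Proof Theory of Non-Classical Logics*, pp. 107–139. Springer, 2021. Numbering follows arXiv:2601.08474.

[9] M. E. Coniglio, F. Esteva and L. Godo. On the set of intermediate logics between the truth and degree preserving Łukasiewicz logics. *Logic Journal of the IGPL* 24:288–320, 2016.

[10] R. C. Ertola, F. Esteva, T. Flaminio, L. Godo and C. Noguera. Paraconsistency properties in degree-preserving fuzzy logics. *Soft Computing* 19:531–546, 2015.

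[11] F. Esteva, L. Godo, P. Hájek and M. Navara. Residuated fuzzy logics with an involutive negation. *Archive for Mathematical Logic* 39:103–124, 2000.

[12] J. Gispert, F. Esteva, L. Godo and M. E. Coniglio. On Nilpotent Minimum logics defined by lattice filters and their paraconsistent non-falsity preserving companions. *Logic Journal of the IGPL*, article jzae126, 2025.

[13] Z. Haniková and P. Savický. Distinguishing standard SBL-algebras with involutive negations by propositional formulas. *Mathematical Logic Quarterly* 54:579–596, 2008.

[14] R. Wójcicki. *Theory of Logical Calculi*. Kluwer, 1988.
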